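# A converse to perturbed utility Markovian traffic equilibrium: characterization, universality and hardness

Claude

*Autonomous unpublished manuscript*

## Short summary

A Markovian route choice model applies two maps at each junction: one splits the traffic, and the other computes the value passed upstream. This paper classifies such rules, assuming that they are continuous, undiscounted (translation equivariant) and nondegenerate (the split is not constant and the value is not affine). Three properties are shown to be equivalent. The first is that raising the cost of a link never increases its flow on any acyclic network. The second is that equilibrium with separable, strictly increasing affine costs is unique on all such networks. The third is that the rule is a perturbed utility rule: its value is convex and its split is the gradient of its value. Under any other rule, raising one cost can move a link's share from nearly zero to nearly one.

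Suppose further that the value is nondecreasing, or is smooth and satisfies a limit condition. If the split is not the gradient of the value, then networks built from this single rule approximate every continuous demand function of cost differences, uniformly on compact sets. Computing an equilibrium within a constant error is then PPAD-hard, even with one destination and separable increasing affine costs.

**Keywords:** law of demand; Markovian traffic equilibrium; perturbed utility; PPAD-hardness; uniqueness.

## 1 Introduction

Markovian traffic assignment avoids path enumeration by treating a trip as a sequence of link choices (Dial, 1971; Akamatsu, 1997; Fosgerau et al., 2013). Its equilibrium theory was developed for additive random utility models (Baillon & Cominetti, 2008; Oyama et al., 2022). Yao and Zhang (2026) showed that random utility can be dispensed with. In their perturbed utility Markovian choice model (PUMCM), each node has a convex surplus function whose gradient gives the choice probabilities. This structure, which also underlies regularized Markov decision processes (Geist et al., 2019), yields monotone demand and, with strictly monotone supply, a unique equilibrium.

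These results are sufficient conditions, and they leave three questions open. First, can the class be enlarged again? Yao and Zhang need only monotonicity of supply, but their demand is still a gradient. Monotonicity is much weaker than the existence of a convex potential, so one might expect many more well-behaved rules. Second, what do rules outside the class predict? Logit choice based on the minimum or the average cost-to-go is common in mean field games and quantal response models (McKelvey & Palfrey, 1998; Cui & Koeppl, 2021). Third, can their equilibria be computed? Eich et al. (2025) compare these two rules with the logsum rule. They prove convergence of fixed-point iteration for all three when choices are sufficiently noisy, but their guarantee for monotone games at arbitrary noise levels covers only the logsum.

Earlier converse results start from rationality or from axioms on choice. The Williams–Daly–Zachary theorem derives the gradient relation from random utility (Williams, 1977; McFadden, 1981). Fudenberg et al. (2015) axiomatize static additive perturbed utility. Fudenberg and Strzalecki (2015) and Pitis (2026) derive dynamic logit models from axioms of Luce type. We assume no relation between choices and values, and ask only that aggregate link flows behave well. The contributions are as follows.

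1. *Characterization.* Among continuous, undiscounted and nondegenerate rules, the own-cost law of demand and uniqueness of equilibrium each characterize PUMCM (Theorem 3). Acyclic networks with one origin–destination pair suffice to force this conclusion.
2. *Universality.* Under an additional condition on the value (Assumption 5), a rule that violates the gradient relation anywhere generates approximately every demand function (Theorem 6). This is a route choice counterpart of the theorem of Sonnenschein (1972), Mantel (1974) and Debreu (1974). Here behavior is fixed and only the network varies.
3. *Complexity.* For each of these rules, approximate equilibrium is PPAD-hard. Lipschitz rules that obey the gradient relation need only polynomially many network loadings on the same class of instances (Theorem 8).

The proofs borrow majority amplification from von Neumann (1956). The last step of the approximation argument follows Bernstein's proof of the Weierstrass theorem; see also Jewett (1963). The hardness reduction starts from the Pure-Circuit problem of Deligkas et al. (2024). Complete proofs are in Appendix A.

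## 2 Methodology

### Markovian junction rules

A *junction rule* of degree $n\ge2$ consists of a value function $H:\mathbb R^n\to\mathbb R$ and a choice map $\pi:\mathbb R^n\to\Delta_n$, where $\Delta_n$ is the probability simplex. A *network* is a finite acyclic directed graph with nodes $\mathcal S$, links $\mathcal L$ and a unique sink $d$, the destination. Parallel links are allowed. Every other node has either one outgoing link or $n$ numbered outgoing links.

Let $s_a$ be the head of link $(s,a)$. Given costs $c\in\mathbb R^{\mathcal L}$, values are defined by

$$V(d)=0,\qquad Q_{s,a}=V(s_a)-c_{(s,a)},\qquad V(s)=H(Q_s). \tag{1}$$

Traffic at $s$ splits according to $\pi(Q_s)$. At a node with one outgoing link, $V(s)=Q_{s,1}$. A load $q\in\mathbb R_+^{\mathcal S}$ then induces a link demand $x(c)$. For link cost functions $t$, an *equilibrium* is a flow $\xi$ with $\xi=x(t(\xi))$. Costs are *increasing affine* if

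$$t_\ell(\xi)=\alpha_\ell+\beta_\ell\xi_\ell,\qquad \alpha_\ell,\beta_\ell>0.$$

A model may contain several junction rules, for instance one for each degree. Our necessity results apply to each of them separately.

**Assumption 1 (Junction rule).**

(R1) *Continuity.* $H$ and $\pi$ are continuous.

(R2) *Translation equivariance.* $H(Q+r\mathbf 1)=H(Q)+r$ and $\pi(Q+r\mathbf 1)=\pi(Q)$ for all $Q$ and $r\in\mathbb R$.

(R3) *Nondegeneracy.* $\pi$ is not constant and $H$ is not affine.

**Definition 2 (Consistent and perturbed utility rules).** A rule is *consistent* if $H$ is $C^1$ and $\pi=\nabla H$. It is a *perturbed utility rule* if, in addition, $H$ is convex.

Perturbed utility rules are exactly those given by conditions (A1)–(A3) of Yao and Zhang (2026). All of them satisfy Assumption 1, except those with fixed turning fractions.

### Characterization of perturbed utility

**Theorem 3 (Characterization).** *Under Assumption 1, the following are equivalent.*

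(a) *Perturbed utility. $(H,\pi)$ is a perturbed utility rule.*

(b) *Monotone demand. For every network and load,*
$$\langle x(c)-x(c'),\,c-c'\rangle\le0\qquad\forall\,c,c'\in\mathbb R^{\mathcal L}.$$

(c) *Own-cost law of demand. On every network with a unit load at one origin and positive costs, raising the cost of one link never increases its flow.*

(d) *Uniqueness. On every network with a unit load at one origin and increasing affine costs, the equilibrium is unique.*

*If these conditions fail, then for every $\varepsilon>0$ there is a network as in* (c) *where raising the cost of one link takes its flow from below $\varepsilon$ to above $1-\varepsilon$.*

That (a) implies the other conditions is known. Yao and Zhang (2026) treat cyclic networks and several destinations as well, under their well-posedness assumptions. The converse implications are new.

The proof compares two values of one link cost and labels each node by the resulting change in its value. If (a) fails, some junction makes this label drift along the traveler's route. We build a network that first detects which cost is in force from the traveler's early choices. It then uses the drift to steer the traveler onto the link when the link is expensive.

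Under the stronger condition (b), translation equivariance need not be assumed.

**Corollary 4 (No discounting).** *Under* (R1) *and* (R3) *alone, conditions* (a) *and* (b) *are equivalent.*

### Universality of inconsistent rules

**Assumption 5 (Value function).** At least one of the following holds.

(S1) $H$ is nondecreasing in each coordinate.

(S2) $H$ is $C^1$, and for some $Q$ and $a$, the derivative $\partial_aH(Q+re_a)$ tends to $0$ as $r\to-\infty$ and to $1$ as $r\to+\infty$.

Condition (S2) says that a very bad link has no influence on the value and a very good link determines it.

**Theorem 6 (Universality).** *Suppose Assumptions 1 and 5 hold and the rule is not consistent. Let $m\ge2$, and let $f:\mathbb R^m\to\Delta_m$ be continuous with $f(c+r\mathbf 1)=f(c)$ for all $c,r$. Let $K\subset\mathbb R^m$ be compact and $\varepsilon>0$.*

*Then there is a network with a unit load at one origin, exactly $m$ links entering the destination, and fixed positive costs on all other links, such that the flows on those $m$ links satisfy*

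$$|x_i(c)-f_i(c)|<\varepsilon,\qquad i=1,\dots,m,$$

*whenever their cost vector $c$ lies in $K$.*

The conditions on $f$ are natural: in every network, these $m$ flows are continuous, sum to one and depend only on cost differences. The key step is Lemma 14. Given any two subnetworks, an inconsistent rule can build a third that reports almost the value of the first and routes traffic almost like the second.

**Corollary 7 (Many equilibria).** *Let the rule be as in Theorem 6, let $t_1$ be a positive, continuous and strictly increasing function on $[0,1]$, and let $N\ge1$. Some network with a unit load at one origin, cost function $t_1$ on one link and constant positive costs elsewhere has at least $N$ equilibria.*

*Proof.* Take $m=2$, $c_2=1$ and $\varepsilon=1/3$. Choose $f$ so that $f_1(t_1(\xi_1),1)$ alternates between $0$ and $1$ at $N+1$ points of $[1/3,2/3]$. Then $x_1-\xi_1$ changes sign at least $N$ times. ∎

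### Complexity of equilibrium

An *$\varepsilon$-equilibrium* is a vector $\xi\ge0$ with $\|\xi-x(t(\xi))\|_\infty\le\varepsilon$.

**Theorem 8 (Complexity).** *Fix a rule satisfying Assumption 1, and consider increasing affine costs.*

(i) *If the rule is consistent and $\pi$ is Lipschitz, an $\varepsilon$-equilibrium can be found with a number of evaluations of $x$ polynomial in $|\mathcal L|$, $\|q\|_1$, $\max_\ell\beta_\ell$, $1/\min_\ell\beta_\ell$ and $1/\varepsilon$.*

(ii) *If the rule is not consistent and Assumption 5 holds, finding an $\varepsilon$-equilibrium is PPAD-hard for every fixed $\varepsilon\in(0,1/2)$. This holds with one destination, a unit load at each origin, and coefficients $\alpha_\ell,\beta_\ell$ from a fixed finite set of positive rationals.*

Part (i) is a standard gradient descent estimate. It is included to show that the hardness in (ii) is due to inconsistency.

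## 3 Results and discussion

### Three classes of rules

Table 1 summarizes the results. The middle class is empty when $\pi$ is a monotone map, as it is for logit, probit and entmax, because a function with a monotone gradient is convex.

Table 1: Rules satisfying Assumptions 1 and 5, with Lipschitz $\pi$ and increasing affine costs.

| Rule | Demand | Equilibrium | Approximate equilibrium |
|---|---|---|---|
| Perturbed utility | Monotone gradient | Always unique | Polynomially many loadings |
| Consistent, not convex | Gradient, with reversals | Can be multiple | Polynomially many loadings |
| Inconsistent | Approximately arbitrary | Can be multiple | PPAD-hard |

For logit probabilities $\pi_a\propto e^{Q_a}$, the only value function allowed by Assumption 1 that guarantees uniqueness is $\log\sum_ae^{Q_a}$, up to a constant. The following alternatives all lie in the third class.

- The minimum cost-to-go, $H=\max_aQ_a$, satisfies (S1).
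- The average cost-to-go, $H=\pi^\top Q$, satisfies (S2), since $\partial_aH=\pi_a(1+Q_a-H)$.
- A logsum with a mismatched scale, $H=\mu\log\sum_ae^{Q_a/\mu}$ with $0<\mu\ne1$, satisfies (S1), however small the mismatch.

The same is true if one obtains corner solutions by using sparsemax probabilities while keeping the logsum. Within the class of Assumption 1, corner solutions are compatible with uniqueness on all networks only if they come from the surplus function, as in PUMCM.

### A five-node example

Take $\pi_a\propto2^{Q_a}$ and $H=\max_aQ_a$ at every node of the network in Table 2, with a unit load at $o$.

Table 2: A network that violates the own-cost law of demand.

| From | Outgoing links |
|---|---|
| $o$ | one to $A$ (cost 1); one to $B$ (cost 2) |
| $A$ | one to $e$ (cost 1); ten to $d$ (cost 4 each) |
| $B$ | ten to $e$ (cost 1 each); one to $d$ (cost 2) |
| $e$ | one to $d$ (cost $c$) |

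The flows on $(e,d)$ at $c=1$ and $c=3$ are, respectively,

$$\frac23\cdot\frac27+\frac13\cdot\frac{10}{11}=\frac{38}{77},\qquad \frac13\cdot\frac1{11}+\frac23\cdot\frac57=\frac{39}{77}.$$

Tripling the cost increases the flow. Node $A$ reports the increase but sends little traffic to the link. Node $B$ reports no increase but sends most of its traffic there.

### The role of translation equivariance

Condition (R2) cannot be dropped from the implication (c)⇒(a). Consider discounted logit, with $H=\lambda\log Z$, $Z=\sum_ae^{Q_a}$ and $0<\lambda<1$. Fix a link $\ell$, and let $W(s)$ be $e^{V(s)}$ times the probability of avoiding $\ell$ from $s$. At a junction,

$$W(s)=Z^{\lambda-1}\sum_{a:\,(s,a)\ne\ell}e^{-c_{(s,a)}}W(s_a).$$

At a node with one outgoing link, the factor $Z^{\lambda-1}$ is absent. By induction, $V$ is nonincreasing and $W$ is nondecreasing in $c_\ell$. Thus (c) holds, although (b) fails by Corollary 4.

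## 4 Conclusions

Among continuous, undiscounted and nondegenerate junction rules, PUMCM is exactly the class that obeys the own-cost law of demand on all acyclic networks. It is also exactly the class that guarantees a unique equilibrium there. Integrability can therefore be relaxed on the supply side, but not on the demand side. Under Assumption 5, any departure from the gradient relation permits approximately arbitrary demand and makes equilibrium PPAD-hard.

These results concern all networks at once. The constructions can be very large, and an inconsistent rule may behave well on a particular road network. Rules that pass several statistics upstream are not covered.

## Appendix A: Proofs

Assumption 1 holds throughout, except in the proof of Corollary 4. Unmarked norms are maximum norms.

### A.1 Modules

A *module* is defined like a network, except that it has an entry node, fixed real link costs, and $m$ sinks called *exits*. Given exit values $v\in\mathbb R^m$, recursion (1) determines the entry value $F(v)$ and the distribution $P(v)\in\Delta_m$ of the exit reached. Both are continuous in $v$ and in the costs, and $(F,P)$ satisfies (R2).

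The trivial module $E_i$ has $F=v_i$ and $P=e_i$. Adding a link before the entry *shifts* $F$ by any constant and preserves $P$. If $M$ has $k$ exits, we may attach to them modules $A_1,\dots,A_k$ that share $m$ exits. The result $M[A_1,\dots,A_k]$ has

$$F=F_M(F_{A_1},\dots,F_{A_k}),\qquad P=\sum_jP_{M,j}(F_{A_1},\dots,F_{A_k})\,P_{A_j}.$$

To *close* a module, join exit $i$ to a new destination by a link of cost $c_i$, and put a unit load at the entry. That link carries flow $P_i(-c)$.

The internal costs can always be made positive. Let $\psi(s)$ be a large multiple of the greatest number of links on a path from $s$ to an exit. Add $\psi(s)-\psi(s')$ to the cost of every internal link from $s$ to $s'$. By (R2), this lowers $V(s)$ and every coordinate of $Q_s$ by $\psi(s)$, so no flow changes.

For $Q\in\mathbb R^n$ and an index $a$, let $J_{Q,a}$ be a single junction with link costs $-Q$. Link $a$ leads to exit 1 and all other links lead to exit 2. Then

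$$F=v_2+h(v_1-v_2),\qquad P_1=p(v_1-v_2),$$

where $h(r)=H(Q+re_a)$ and $p(r)=\pi_a(Q+re_a)$. We call $h$ a *section* of $H$. Under (S1), both $h(r)$ and $r-h(r)=-H(Q-r(\mathbf 1-e_a))$ are nondecreasing.

For a nonempty compact $K\subset\mathbb R^m$, define

$$D(A,B)=\max_K(F_A-F_B)-\min_K(F_A-F_B).$$

Shifts do not affect $D$. An *$\eta$-chain* is a finite sequence of modules in which consecutive members satisfy $D\le\eta$.

**Lemma 9 (Chains).** *Under Assumption 5, any two modules $A,B$ with $m$ exits are joined by an $\eta$-chain, for every $K$ and $\eta>0$.*

*Proof.* Under (S2), take the $Q$ and $a$ given there. The module $M_s=J_{Q+se_a,a}[A,B]$ has value $F_B+h(s+F_A-F_B)$ and depends continuously on $s$ with respect to $D$. By the mean value theorem, $D(M_s,B)\to0$ as $s\to-\infty$, and $D(M_s,A)\to0$ as $s\to+\infty$. A fine partition of a long interval gives the chain.

Under (S1), we first show that for each $r>0$ some section satisfies

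$$0<h(r)-h(0)<r. \tag{2}$$

Otherwise, for each $a$, the continuous function $Q\mapsto H(Q+re_a)-H(Q)$ takes values in $\{0,r\}$ and is therefore constant. If it is $0$, every section in direction $a$ is nondecreasing and periodic, hence constant. If it is $r$, the same holds for $s\mapsto s-h(s)$. All partial derivatives of $H$ are then constant, contradicting (R3).

Let $r^*\ge\eta$ be the supremum of the numbers $r$ such that all pairs with $D\le r$ are joined by $\eta$-chains. Suppose $r^*<\infty$. Take a junction $J$ whose section satisfies (2) at $r^*$. By continuity, there is $r>r^*$ with

$$h(r)-h(0)<r^*,\qquad r-h(r)+h(0)<r^*.$$

If $D(A,B)\le r$, shift $A$ so that $0\le F_A-F_B\le r$ on $K$, and put $M=J[A,B]$. Monotonicity gives $D(M,B)\le h(r)-h(0)$ and $D(A,M)\le r-h(r)+h(0)$. Hence $M$ is joined to both $A$ and $B$. This contradicts the definition of $r^*$. ∎

**Lemma 10 (Prescribed increments).** *Let $I_T$ be the set of numbers $F(T,0)-F(0,0)$ over all modules with two exits. For arbitrarily large $T$, the closure of $I_T$ contains $[0,T]$.*

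*Proof.* If $H$ is nondecreasing, apply Lemma 9 to $E_2$ and $E_1$ with $K=\{(0,0),(T,0)\}$. The increments along the chain go from $0$ to $T$ in steps of size at most $\eta$, and $\eta$ is arbitrary.

Suppose $H$ is not nondecreasing. Shift two modules to have value $0$ at $(0,0)$ and attach them to $J_{Q,a}$. This shows that

$$\delta_1,\delta_2\in I_T\ \Longrightarrow\ \delta_2+H(Q+(\delta_1-\delta_2)e_a)-H(Q)\in I_T. \tag{3}$$

In particular, $I_T$ contains the range of $Q\mapsto H(Q+Te_a)-H(Q)$.

Suppose these functions were constant for all $a$ and all large $T$. Taking differences, they would be constant for all real $T$. The constants would be additive and continuous in $T$, so $H$ would be affine. Hence, for arbitrarily large $T$, the set $I_T$ contains an interval $[y,y']$ with $y<y'$.

Some section has a negative increment over an interval. Subdividing that interval finely gives $Q$, $a$ and $r,\theta>0$ with

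$$H(Q+re_a)-H(Q)=-\theta,\qquad r+\theta\le y'-y.$$

Applying (3) with $\delta_1=\delta_2+r$ gives $[y-\theta,y'-r-\theta]\subset I_T$. Applying it at $Q+re_a$ with $\delta_1=\delta_2-r$ gives $[y+r+\theta,y'+\theta]\subset I_T$. Thus $[y-\theta,y'+\theta]\subset I_T$, and repetition gives $I_T=\mathbb R$. ∎

### A.2 Characterization

A *move* is an ordered pair $(Q,Q')$ of points in $\mathbb R^n$. Its *step vector* is

$$w=Q'-Q-\big(H(Q')-H(Q)\big)\mathbf 1.$$

The reversed move $(Q',Q)$ has step vector $-w$.

**Lemma 11 (Three moves).** *If the rule is not a perturbed utility rule, there are $\eta,\omega>0$ for which the following moves exist.*

(i) *A test move, with $\pi_b(Q)\ne\pi_b(Q')$ for some $b$.*

(ii) *For each $g\in[0,\eta]$, an exit move with all $w_b\in[g-2\eta,g]$ and $\sum_{b:\,w_b=g}\pi_b(Q)\ge\omega$.*

(iii) *A drift move, with $\|w\|\le\eta$ and $\pi(Q)^\top w>0$.*

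*Proof.* (i) This follows from (R3).

(ii) Since $\pi$ is continuous and not constant, $\pi_a(Q^\circ)\in(0,1)$ for some $Q^\circ$ and $a$. Let $h,p$ belong to $J_{Q^\circ,a}$. Choose $\eta,\omega>0$ with $\omega\le p\le1-\omega$ on $[0,2\eta]$, and let $r$ range over $[0,2\eta]$.

If $h(2\eta)-h(0)\le\eta$, use the move $(Q^\circ,Q^\circ+re_a)$. The coordinate $w_a=r-h(r)+h(0)$ varies continuously from $0$ to at least $\eta$, so it equals $g$ for some $r$. The other coordinates then equal $g-r$.

Otherwise, use $(Q^\circ+2\eta e_a,\ Q^\circ+(2\eta-r)e_a)$. For $b\ne a$, the common coordinate $w_b=h(2\eta)-h(2\eta-r)$ equals $g$ for some $r$. Then $w_a=g-r$. In both cases, the links with step $g$ have probability at least $\omega$.

(iii) Suppose no drift move exists. On a segment $Q+sz$ with $s\in[-1,1]$, put $k(s)=H(Q+sz)$ and $u(s)=\pi(Q+sz)^\top z$. By uniform continuity, moves between sufficiently close points of the segment have $\|w\|\le\eta$. They must therefore have nonpositive drift. Applying this in both directions gives

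$$u(s)\le\frac{k(s')-k(s)}{s'-s}\le u(s')$$

for all sufficiently close $s<s'$. Thus $u$ is nondecreasing and, by its continuity, $k'=u$. The segment was arbitrary, so $H$ is convex and $C^1$ with gradient $\pi$. This is a contradiction. ∎

**Proposition 12 (Reversal).** *If the rule is not a perturbed utility rule, then for every $\varepsilon>0$ there are $T>0$ and a module with $P_1(0,0)>1-\varepsilon$ and $P_1(T,0)<\varepsilon$.*

*Proof.* *Step 1: labeled trees.* Consider a finite rooted tree whose nodes have labels in $[0,T]$. Each internal node carries a move $(Q,Q')$ and has $n$ children. If the node has label $\delta$, its child $a$ has label $\delta+w_a$. The link to that child has cost $H(Q)-Q_a$.

If all children have value $0$, the node's vector in (1) is $Q-H(Q)\mathbf 1$. If each child has its label as its value, that vector is $Q'+(\delta-H(Q'))\mathbf 1$. By (R2) and induction:

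- If all leaves have value $0$, so does every node, and each node splits traffic by its $\pi(Q)$. Call the resulting random path the *low walk*.
- If every leaf has its label as its value, so does every node, and each node splits traffic by its $\pi(Q')$. Call this the *high walk*.

It suffices to find a tree, with $T$ as in Lemma 10, in which the low walk ends at label $T$ and the high walk ends at label $0$, each with probability greater than $1-\varepsilon$.

Indeed, attach $E_1$ to the leaves labeled $T$ and $E_2$ to those labeled $0$. To every other leaf, attach a module whose value is $0$ at $(0,0)$ and close to the leaf's label at $(T,0)$. Lemma 10 supplies these modules. At $v=(0,0)$, traffic follows the low walk exactly. At $v=(T,0)$, its distribution on the leaves is as close as desired to that of the high walk, by continuity.

*Step 2: testing.* Give the root label $T/2$ and use the test move on the first $N$ levels. The two walks choose link $b$ independently at each level, with different probabilities. For large $N$, the frequency of $b$ therefore identifies the walk with error probability below $\varepsilon/3$ in either case. Mark each node at depth $N$ *low* or *high* according to this test.

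The number $N$ does not depend on $T$. For large $T$, all labels so far lie in $[T/4,3T/4]$.

*Step 3: steering.* From a node marked low, continue the tree according to the current label $\delta$:

- If $\delta=T$ or $\delta<\eta$, stop.
- If $\eta\le\delta<T-\eta$, use the drift move.
- If $T-\eta\le\delta<T$, use the exit move with $g=T-\delta$.

From a node marked high, apply these instructions to $T-\delta$ and reverse every move. All labels remain in $[0,T]$. For now, the tree may be infinite.

Consider the low walk from a node marked low. A *run* is a maximal sequence of consecutive drift moves. Its steps are independent and bounded, with a common distribution of positive mean. Every run therefore ends almost surely. Positivity of the mean also gives $\lambda>0$, independent of $T$, with

$$\sum_a\pi_a(Q)e^{-\lambda w_a}\le1.$$

Thus $e^{-\lambda\delta}$ is a supermartingale during a run. An exit move leads to a label of at least $T-2\eta$, so for large $T$ every run starts at a label of at least $T/4$. By optional stopping, a run ends below $\eta$ with conditional probability at most $e^{-\lambda(T/4-\eta)}$.

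Each exit move reaches label $T$ with probability at least $\omega$, and every run after the first follows a failed exit move. Hence the walk stops almost surely, and the expected number of runs is at most $1/\omega$. The probability of stopping at a label other than $T$ is at most

$$\omega^{-1}e^{-\lambda(T/4-\eta)}.$$

Choose $T$ from Lemma 10 so large that this is below $\varepsilon/3$.

At a reversed move $(Q',Q)$, the high walk chooses by $\pi(Q)$ and steps by $-w$. From a node marked high, it is therefore the mirror image of the walk just analyzed, and it stops at label $0$ with the same error bound.

Finally, truncate the tree so deeply that each correctly marked walk is cut short with probability below $\varepsilon/3$. For each walk, the three errors sum to less than $\varepsilon$. ∎

*Proof of Theorem 3.* For a consistent rule, the chain rule and backward induction in (1) show that $-\nabla_cV(s)$ is the link flow of a unit load at $s$. Thus

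$$x=-\nabla\Phi,\qquad \Phi(c)=\sum_sq_sV(s). \tag{4}$$

Under (a), $H$ is convex and nondecreasing, so each $V(s)$ is convex in $c$. This gives (b), and (c) is a special case of (b).

Equilibria exist by Brouwer's theorem. Under (b), two equilibria satisfy $\sum_\ell\beta_\ell(\xi_\ell-\xi'_\ell)^2\le0$, which gives (d).

Suppose (a) fails. Close the module of Proposition 12, with positive internal costs and $c_2=3T$. By (R2), link 1 carries less than $\varepsilon$ at $c_1=2T$ and more than $1-\varepsilon$ at $c_1=3T$. This refutes (c) and proves the last assertion.

To refute (d), take $\varepsilon=1/3$ and $t_1=T+3T\xi_1$. Give every other link the cost $t_\ell=c_\ell+\kappa\xi_\ell$. The map $G(\xi)=x(t(\xi))$ sends $[0,1]^{\mathcal L}$ continuously into itself. For small $\kappa>0$,

$$G_1(\xi)<\tfrac13\ \text{ if }\ \xi_1=\tfrac13,\qquad G_1(\xi)>\tfrac23\ \text{ if }\ \xi_1=\tfrac23.$$

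On the part of the cube where $\xi_1\le1/3$, replace $G_1$ by $\min(G_1,1/3)$ and apply Brouwer's theorem. The fixed point cannot have $\xi_1=1/3$, so it is a fixed point of $G$. The same argument gives a second equilibrium with $\xi_1>2/3$. ∎

*Proof of Corollary 4.* Condition (a) implies (R2), because $\mathbf 1^\top\nabla H=1$. By Theorem 3, it remains to derive (R2) from (b).

Let $g$ assign $\psi(s)-\psi(s')$ to each link from $s$ to $s'$, where $\psi(d)=0$. By flow conservation, $\langle x(c),g\rangle$ does not depend on $c$. Applying (b) to $c+g$ and $c+\tau z$, with $\tau>0$, gives

$$\langle x(c+g)-x(c+\tau z),\,z\rangle\ge0.$$

Let $\tau\to0$. Since $z$ is arbitrary, $x(c+g)=x(c)$. For a single junction, this says that $\pi(Q+r\mathbf 1)=\pi(Q)$.

By (R3), some function $s\mapsto\pi_b(Q^\circ+se_a)$ is not constant. Its periods form a discrete set. Take an origin whose link $a$ leads to a second junction with costs $-Q$. All other links lead to $d$, and the origin's link $j\ne a$ costs $-Q_j^\circ$.

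Set $\psi=-r$ at the second junction and $\psi=0$ elsewhere. This changes coordinate $a$ of the origin's vector by $H(Q+r\mathbf 1)-H(Q)-r$. It changes no flow, whatever the cost of link $a$, so this number is a period. It is continuous in $r$ and vanishes at $r=0$. Hence it vanishes identically. ∎

### A.3 Universality

In this subsection, Assumption 5 holds and the rule is not consistent. For a module with two exits, write $F=v_2+\varphi(v_1-v_2)$ and $P_1=\rho(v_1-v_2)$, shifted so that $\varphi(0)=0$.

**Lemma 13 (Bias).** *There are a module with two exits and numbers $\theta,\kappa,\eta>0$ such that*

$$\rho(r)\le\theta-\kappa\quad(|r|\le\eta),\qquad \theta+\kappa\le\frac{\varphi(r)}r\le1\quad(0<|r|\le\eta).$$

*Proof.* It suffices to find a module for which $\gamma=\varphi'(0)$ exists, $\gamma\ne\rho(0)$, and $\varphi(r)/r\in[0,1]$ near $0$. Exchanging the exits replaces $(\gamma,\rho(0))$ by $(1-\gamma,1-\rho(0))$ and preserves the last property. We may therefore assume $\gamma>\rho(0)$, take $\theta$ between them, and choose $\kappa$ and $\eta$ small.

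Under (S1), every section is Lipschitz, with difference quotients in $[0,1]$. Suppose $h'=p$ at every point of differentiability of every section. Integration would show that $H$ has continuous partial derivatives $\pi_a$, so the rule would be consistent. Hence some $J_{Q,a}$ has the required properties.

Under (S2), the intermediate value theorem gives a junction $J$ with $\gamma=1/2$. If its $\rho(0)\ne1/2$, we are done. Otherwise, inconsistency gives a junction $M$ with $\gamma\ne\rho(0)$. Replacing $M$ by $J[M,J]$ moves both $\gamma$ and $\rho(0)$ halfway toward $1/2$. After finitely many replacements they are still different, and $\gamma\in(0,1)$. ∎

**Lemma 14 (Separating value from flow).** *Let $A,B$ be modules with $m$ exits, let $K\subset\mathbb R^m$ be compact, and let $\varepsilon>0$. There is a module $C$ with*

$$|F_C-F_A|\le\varepsilon,\qquad \|P_C-P_B\|\le\varepsilon\qquad\text{on }K.$$

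*Proof.* *Step 1: nearby values.* Take nodes $(i,j)$ for $0\le j\le i\le N$, with entry $(0,0)$. For $i<N$, place at $(i,j)$ a copy of the module of Lemma 13, with exit 1 at $(i+1,j+1)$ and exit 2 at $(i+1,j)$. Join $(N,j)$ at zero cost to a final exit 1 if $j\ge\theta N$, and to a final exit 2 otherwise. Call this module $L$.

Fix $v$ with $|v_1-v_2|\le\eta$. By backward induction, the value at each $(i,j)$ lies between $v_1$ and $v_2$. For $i<N$, it is a convex combination of the two successor values, with weight at least $\theta+\kappa$ on $(i+1,j+1)$.

Thus $F_L(v)$ is the expected exit value of a walk that increases $j$ with conditional probability at least $\theta+\kappa$ at every step. The traffic increases $j$ with conditional probability at most $\theta-\kappa$. Comparison with binomial variables and Hoeffding's (1963) inequality give

$$|F_L(v)-v_1|\le\eta e^{-2\kappa^2N},\qquad P_{L,1}(v)\le e^{-2\kappa^2N}. \tag{5}$$

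*Step 2: arbitrary values.* By Lemma 9, there is an $(\eta/2)$-chain $B=A_0,\dots,A_k=A$ with $k\ge1$. Shift its members so that their values agree with $F_A$ at one point of $K$. Then $|F_{A_{j+1}}-F_{A_j}|\le\eta/2$ on $K$.

Choose $N$ so that both bounds in (5) are at most $\varepsilon'=\min(\eta/2,\varepsilon/k)$. Define

$$C_0=A_0,\qquad C_{j+1}=L[A_{j+1},C_j].$$

If $|F_{C_j}-F_{A_j}|\le\varepsilon'$ on $K$, the two values supplied to $L$ differ by at most $\eta$. Then (5) gives

$$|F_{C_{j+1}}-F_{A_{j+1}}|\le\varepsilon',\qquad \|P_{C_{j+1}}-P_{C_j}\|\le\varepsilon'.$$

By induction, $C=C_k$ has the required properties. ∎

*Proof of Theorem 6.* Work with exit values $v=-c$, reflecting $f$ and $K$ accordingly. Let $\mathcal P$ be the uniform closure on $K$ of the exit distributions of modules with $m$ exits. It suffices to prove $f\in\mathcal P$, since an approximating module can then be closed with positive internal costs.

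A *signal* is a function on $K$ of the form

$$\sigma(v)=\pi_b\big(Q+(F_A(v)-F_B(v))e_a\big),$$

where $A,B$ are modules and $Q,a,b$ are arbitrary.

*Step 1: mixing.* For every signal $\sigma$,

$$R,R'\in\mathcal P\ \Longrightarrow\ \sigma R+(1-\sigma)R'\in\mathcal P. \tag{6}$$

To see this, take a junction with costs $-Q$ and attach a module from Lemma 14 to each link $j$. Let its value approximate $F_A$ if $j=a$, and $F_B$ otherwise. Let its exit distribution approximate $R$ if $j=b$, and $R'$ otherwise. Then (6) follows from (R2) and the uniform continuity of $\pi$ on compact sets.

Taking $A=B$ and suitable $Q,b$ gives a constant signal in $(0,1)$. The constant functions in $\mathcal P$ form a closed set that is stable under mixing with this weight, so the set is convex. It contains every $e_i$ and hence all of $\Delta_m$.

*Step 2: separation.* Let $v,v'\in K$, with $v-v'$ not a multiple of $\mathbf 1$. We find a signal that distinguishes them.

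Choose a nonconstant function $u(s)=\pi_b(Q^\circ+se_a)$, and choose $\eta_0>0$ so that $u$ has no period in $(0,\eta_0]$. Pick $i,j$ with $v_i-v_j\ne v'_i-v'_j$, and join $E_i$ to $E_j$ by an $\eta_0$-chain. By telescoping, some consecutive pair $A,B$ has a difference $G=F_A-F_B$ with

$$0<|G(v)-G(v')|\le\eta_0.$$

This number is not a period of $u$. Hence $u(s+G(v))\ne u(s+G(v'))$ for some $s$, and $u(s+G(\cdot))$ is a signal.

*Step 3: approximation.* Fix $\zeta>0$. The pairs in $K^2$ with $\|f(v)-f(v')\|\ge\zeta$ form a compact set. By translation invariance of $f$, Step 2 applies to each such pair. Compactness gives a finite vector of signals $\sigma=(\sigma_1,\dots,\sigma_k)$ and $\tau>0$ with

$$\|\sigma(v)-\sigma(v')\|\le2\tau\ \Longrightarrow\ \|f(v)-f(v')\|<\zeta. \tag{7}$$

For each $z\in[0,1]^k$, choose $\hat v(z)\in K$ minimizing $\|\sigma(\cdot)-z\|$. Given $v$, let $Z_i$ be the mean of $N$ Bernoulli variables with parameter $\sigma_i(v)$, all $kN$ variables being independent. Put

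$$R(v)=\mathbb E\,f(\hat v(Z)).$$

Conditioning on one Bernoulli variable at a time expresses $R$ through finitely many applications of (6), starting from constants. Thus $R\in\mathcal P$.

If $\|Z-\sigma(v)\|\le\tau$, then $\|\sigma(\hat v(Z))-\sigma(v)\|\le2\tau$. By (7) and Chebyshev's inequality,

$$\|R(v)-f(v)\|\le\zeta+\frac{k}{4N\tau^2}\qquad\forall\,v\in K.$$

Letting $N\to\infty$ and then $\zeta\to0$ gives $f\in\mathcal P$. ∎

### A.4 Complexity

*Proof of Theorem 8(i).* Put $\bar q=\|q\|_1$ and

$$z_\ell(c)=\frac{c_\ell-\alpha_\ell}{\beta_\ell},\qquad \Psi(c)=\Phi(c)+\sum_\ell\frac{(c_\ell-\alpha_\ell)^2}{2\beta_\ell}.$$

By (4), $\nabla\Psi=z-x$. Let $L_\pi$ be a Lipschitz constant of $\pi$ from the maximum norm to total variation. Every $Q_{s,a}$ has partial derivatives in $[-1,0]$. Coupling the routes taken at $c$ and $c'$ therefore gives

$$|x_\ell(c)-x_\ell(c')|\le\bar qL_\pi|\mathcal S|\,\|c-c'\|_1.$$

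So $\nabla\Psi$ has Euclidean Lipschitz constant $\Lambda=\bar qL_\pi|\mathcal S||\mathcal L|+1/\min_\ell\beta_\ell$.

Start at $c=\alpha$ and iterate $c\leftarrow c-\nabla\Psi(c)/\Lambda$. Each new $z_\ell$ is a convex combination of $z_\ell$ and $x_\ell$, so $z$ remains in $[0,\bar q]^{\mathcal L}$. On the corresponding cost box, $\Psi$ varies by at most $\bar q^2\sum_\ell\beta_\ell$. Each step lowers $\Psi$ by at least $\|\nabla\Psi\|_2^2/(2\Lambda)$.

Hence $\|\nabla\Psi(c)\|_2\le\varepsilon$ within $1+2\Lambda\bar q^2\sum_\ell\beta_\ell/\varepsilon^2$ evaluations. At that point, $z(c)$ is an $\varepsilon$-equilibrium. ∎

*Proof of Theorem 8(ii).* The Pure-Circuit problem asks for an assignment of values in $\{0,1,\bot\}$ to variables, subject to gates of three types.

- NOT has one input and NOR has two. The output must be $1$ if all inputs are $0$, and $0$ if some input is $1$.
- PURIFY has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

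The variables of a gate are distinct. The problem is PPAD-complete even when every variable is the output of exactly one gate and the input of exactly one gate (Deligkas et al., 2024, Corollary 2.3).

Fix a rational $\theta\in(\varepsilon,1/2)$ and put $\varepsilon'=(\theta-\varepsilon)/3$. For each variable $w$, create a node $w$ with one link to $d$. This link has flow $\xi_w$ and cost $1+\xi_w$.

Let $r_{y,y'}$ be the continuous function equal to $0$ below $y$, equal to $1$ above $y'$, and affine in between. For the output $w$ of a NOT or NOR gate, define

$$g_w=1-r_{\theta,1-\theta}\big(\max_u\xi_u\big),$$

where $u$ ranges over the inputs. For the outputs $w,w'$ of a PURIFY gate with input $u$, define

$$g_w=r_{\theta,1/2}(\xi_u),\qquad g_{w'}=r_{1/2,1-\theta}(\xi_u).$$

For each variable $w$, add a module with a unit load at its entry. Its exits are node $w$, the input nodes of the gate producing $w$, and a private node joined to $d$ at cost $1$. Each input flow $\xi_u$ is the difference of two exit costs. Theorem 6 therefore supplies a module that sends $g_w$ to node $w$, nothing to the input nodes, and the rest to the private node. Each error is below $\varepsilon'$ whenever the variable flows involved lie in $[0,4]$.

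Only four different modules are needed, and they depend only on the rule and $\varepsilon$. By continuity, their costs can be taken positive and rational. Their internal and private links can also be given small positive rational slopes, keeping the errors below $\varepsilon'$ for flows in $[0,2]$ on those links. The resulting network is acyclic, has size linear in the circuit, and is constructed in polynomial time.

Let $\xi$ be an $\varepsilon$-equilibrium. Demand on an internal or private link is at most $1$, so its flow is at most $2$. Each variable node is an exit of at most three modules, so $\xi_w\le4$. The approximation bounds therefore apply, and

$$|\xi_w-g_w|\le\varepsilon+3\varepsilon'=\theta.$$

Assign $0$ to $w$ if $\xi_w\le\theta$, assign $1$ if $\xi_w\ge1-\theta$, and assign $\bot$ otherwise. Whenever $g_w\in\{0,1\}$, the variable $w$ receives that value. Hence all NOT and NOR gates are satisfied, and PURIFY gates copy inputs in $\{0,1\}$. For any PURIFY input, either $\xi_u\le1/2$ and $g_{w'}=0$, or $\xi_u\ge1/2$ and $g_w=1$. The assignment solves the circuit. ∎

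## References

Akamatsu, T. (1997). Decomposition of path choice entropy in general transport networks. *Transportation Science*, *31*(4), 349–362.

Baillon, J.-B., & Cominetti, R. (2008). Markovian traffic equilibrium. *Mathematical Programming*, *111*(1), 33–56.

Cui, K., & Koeppl, H. (2021). Approximately solving mean field games via entropy-regularized deep reinforcement learning. In *Proceedings of AISTATS*. arXiv:2102.01585.

Debreu, G. (1974). Excess demand functions. *Journal of Mathematical Economics*, *1*(1), 15–21.

Deligkas, A., Fearnley, J., Hollender, A., & Melissourgos, T. (2024). Pure-Circuit: Tight inapproximability for PPAD. *Journal of the ACM*, *71*(5). Numbering follows arXiv:2209.15149.

Dial, R. B. (1971). A probabilistic multipath traffic assignment model which obviates path enumeration. *Transportation Research*, *5*(2), 83–111.

Eich, Y., Fabian, C., Cui, K., & Koeppl, H. (2025). Bounded rationality equilibrium learning in mean field games. In *Proceedings of AAAI*. arXiv:2411.07099.

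Fosgerau, M., Frejinger, E., & Karlstrom, A. (2013). A link based network route choice model with unrestricted choice set. *Transportation Research Part B*, *56*, 70–80.

Fudenberg, D., Iijima, R., & Strzalecki, T. (2015). Stochastic choice and revealed perturbed utility. *Econometrica*, *83*(6), 2371–2409.

Fudenberg, D., & Strzalecki, T. (2015). Dynamic logit with choice aversion. *Econometrica*, *83*(2), 651–691.

Geist, M., Scherrer, B., & Pietquin, O. (2019). A theory of regularized Markov decision processes. In *Proceedings of ICML*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*(301), 13–30.

Jewett, R. I. (1963). A variation on the Stone–Weierstrass theorem. *Proceedings of the American Mathematical Society*, *14*(5), 690–693.

Mantel, R. R. (1974). On the characterization of aggregate excess demand. *Journal of Economic Theory*, *7*(3), 348–353.

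McFadden, D. (1981). Econometric models of probabilistic choice. In C. F. Manski & D. McFadden (Eds.), *Structural analysis of discrete data with econometric applications* (pp. 198–272). MIT Press.

McKelvey, R. D., & Palfrey, T. R. (1998). Quantal response equilibria for extensive form games. *Experimental Economics*, *1*(1), 9–41.

Oyama, Y., Hara, Y., & Akamatsu, T. (2022). Markovian traffic equilibrium assignment based on network generalized extreme value model. *Transportation Research Part B*, *155*, 135–159.

Pitis, S. (2026). Rationalizing Boltzmann rationality: An axiomatic characterization of entropy-regularized policies. arXiv:2607.17316.

Sonnenschein, H. (1972). Market excess demand functions. *Econometrica*, *40*(3), 549–563.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In C. E. Shannon & J. McCarthy (Eds.), *Automata studies* (pp. 43–98). Princeton University Press.

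Williams, H. C. W. L. (1977). On the formation of travel demand models and economic evaluation measures of user benefit. *Environment and Planning A*, *9*(3), 285–344.

Yao, R., & Zhang, K. (2026). Perturbed utility Markovian traffic equilibrium: Theory and computation. arXiv:2607.09568.
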